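# Global Solutions to Feasible, Monotone Vehicle Energy Management Problems via a Nearest-Point Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**—Padilla, Belgioioso and Donkers state that, if the convex relaxation of the Complete Vehicle Energy Management (CVEM) problem is strictly feasible, then the relaxation is exact and every local solution is global. We show that this statement is false, so no proof at full strength exists. We then prove all its conclusions under corrected hypotheses. The bounds must be finite, the nonconvex problem itself must be feasible, and the subsystems attached to energy conserving nodes must be monotone in a sense made precise below. In particular, those with a buffer must be cost-free and of first order with a nonnegative pole. The proof consists of one projection onto a convex set and uses neither duality nor a constraint qualification.

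## I. INTRODUCTION

Energy management decides how the power demand of a vehicle is shared among its components. In CVEM, these components form a network of converters and buffers [1], [2]. The converter losses make the optimal control problem nonconvex, and it is common to relax the converter equations to convex inequalities [3], [4]. Two questions then arise: whether the relaxation is exact, and whether the original problem has non-global local solutions.

The main theorem of [1] answers both questions favorably, assuming only bounded inputs and a strictly feasible relaxation. The accepted manuscript of [1] contains no proof, and we have not seen the thesis [5]. A generalization of the exactness claim is argued by duality in [6, Th. 5]. There, a converter output whose multiplier vanishes is reset so that the converter equation holds. This step can break the power balance of an energy conserving node.

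The closest positive result that we know is due to Sojoudi, Fattahi and Lavaei [7]. For static networks with monotone convex flow and cost functions, they show that a convex relaxation finds the optimal nodal injections. The exactness part of our theorem is a close relative of that result, and we do not claim the phenomenon as new. Zhou and Low [8] obtain exactness and the absence of spurious local optima together, by restoring feasibility along paths controlled by a Lyapunov-like function. We follow their plan of moving toward a relaxed optimum and then restoring feasibility, but need no such paths. Two further devices are classical: treating storage as a flow between time instants [9], and applying an exchange step to the candidate closest to a reference point (see, e.g., [10]).

In this paper, we first give a counterexample to [1, Th. 1] and [6, Th. 5]. We therefore cannot prove the theorem as printed. Instead, we prove its three conclusions for feasible problems that satisfy a monotonicity assumption at the conserving nodes. The parallel-hybrid vehicle of [1] satisfies this assumption. All three conclusions follow from one short lemma, and the proof relies on none of the cited results.

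*Nomenclature:* $\|\cdot\|$ is the Euclidean norm, and vector inequalities hold componentwise. A monotone function is nondecreasing or nonincreasing. A function is separable if it is a sum of functions of one coordinate each. An infeasible problem has optimal value $+\infty$.

## II. THE CVEM PROBLEM AND ITS RELAXATION

In this section, we recall the problem, refute the published statement and formulate the corrected one.

### A. Optimal Control Problem

The network has subsystems $m\in\mathcal M$, conserving nodes $j\in\mathcal J_c$ and dissipating nodes $j\in\mathcal J_d$, all finite in number. Time runs over $k\in\mathcal K=\{0,\dots,K-1\}$. Subsystem $m$ has a converter with scalar input $u_{m,k}$, scalar output $y_{m,k}$ and characteristic

$$f_m(s)=\tfrac12q_{2,m}s^2+q_{1,m}s+q_{0,m},\qquad q_{2,m}\ge0 .$$

It may also have a buffer with state $x_{m,k}\in\mathbb R^{n_m}$ and given $x_{m,0}$. The CVEM problem is

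$$\min\ \sum_{m\in\mathcal M}\sum_{k\in\mathcal K}\big(a_my_{m,k}+b_mu_{m,k}\big)\tag{1a}$$

subject to, for all $m\in\mathcal M$ and $k\in\mathcal K$,

$$y_{m,k}=f_m(u_{m,k}),\tag{1b}$$

$$x_{m,k+1}=A_mx_{m,k}+B_mu_{m,k},\tag{1c}$$

$$\underline u_m\le u_{m,k}\le\bar u_m,\qquad \underline x_{m,k+1}\le x_{m,k+1}\le\bar x_{m,k+1},\tag{1d}$$

$$\textstyle\sum_{m}(c_{j,m}y_{m,k}+d_{j,m}u_{m,k})+w_{j,k}=0,\qquad j\in\mathcal J_c,\tag{1e}$$

$$\textstyle\sum_{m}(c_{j,m}y_{m,k}+d_{j,m}u_{m,k})+w_{j,k}\le0,\qquad j\in\mathcal J_d.\tag{1f}$$

Here $a_m\ge0$, $b_m\in\mathbb R$, $c_{j,m}\in\{0,1\}$, $d_{j,m}\in\{-1,0,1\}$, and the loads $w_{j,k}$ are given. The state constraints are absent for subsystems without a buffer.

All bounds are finite. Since the inputs are bounded, a missing state bound can be replaced by an inactive finite one. We let the state bounds depend on $k$, which also covers terminal constraints. In [1] the network is a tree, as it is in all our examples, but our theorem does not need this.

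The convex relaxation is

$$\min\ \text{(1a)}\quad\text{s.t.}\quad y_{m,k}\ge f_m(u_{m,k})\ \text{ for all } m,k,\quad\text{and (1c)–(1f)}.\tag{2}$$

We write $p^{\rm NC}$ and $p^{\rm CR}$ for the optimal values of (1) and (2), so that $p^{\rm CR}\le p^{\rm NC}$.

### B. A Counterexample to the Published Statement

Call (2) *strictly feasible* if it has a feasible point at which the converter inequalities and the bounds (1d) are strict. According to [1, Th. 1], strict feasibility implies that

- **(i)** some optimal solution of (2) satisfies (1b);
- **(ii)** $p^{\rm CR}=p^{\rm NC}$;
- **(iii)** every local solution of (1) is global.

All three can fail at once, even when (1) is feasible.

**Example 1.** Take $K=1$, one conserving node, and two converters without buffers:

$$\min\ y_1+y_2+u_1+2u_2\quad\text{s.t.}\quad y_m=u_m+u_m^2,\quad 0\le u_m\le1,\quad y_1+y_2-2=0 .$$

The point $u=(\tfrac12,\tfrac12)$, $y=(1,1)$ is strictly feasible for (2). On the feasible sets of both problems, the cost equals $2+u_1+2u_2$. Hence $p^{\rm CR}=2$, attained at $u=(0,0)$, $y=(1,1)$.

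In (1), we have $2=y_1+y_2\le2(u_1+u_2)$. Hence $p^{\rm NC}=3$, attained at $u=(1,0)$, and both (i) and (ii) fail.

Every feasible point of (1) also satisfies

$$u_1(1+u_1)=(1-u_2)(2+u_2).$$

Near the feasible point $u=(0,1)$, we have $2+u_2\ge2(1+u_1)$. It follows that $u_1\ge2(1-u_2)$, so the cost is at least $4$ there. Thus $u=(0,1)$ is a local solution of cost $4$, and (iii) fails. □

Both converters are strictly increasing and satisfy the extra condition (7) of [1]. The example also meets Requirements i)–v) of [6]: the output weights and output coefficients are positive, no input is attached to the node, and $[\,1+2u_1\ \ 1+2u_2\,]$ has rank one. It therefore refutes [6, Th. 5] as well.

### C. Global Solutions to the Monotone Problem

In Example 1, the relaxation discards a power surplus for free, whereas the real network must pay to absorb it. To exclude this, define the convex functions

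$$p_m(s)=a_mf_m(s)+b_ms,\qquad r_{j,m}(s)=c_{j,m}f_m(s)+d_{j,m}s .$$

They are the cost of subsystem $m$ and the power that it draws from node $j$. We say that $m$ is *attached* to $j$ if $(c_{j,m},d_{j,m})\ne(0,0)$.

**Assumption 1.** Whenever a subsystem $m$ is attached to a conserving node $j$, the following holds on $[\underline u_m,\bar u_m]$.

- **(a)** If $m$ has no buffer, then $r_{j,m}(s')>r_{j,m}(s)$ implies $p_m(s')\le p_m(s)$ and $r_{l,m}(s')\le r_{l,m}(s)$ for all nodes $l\ne j$.
- **(b)** If $m$ has a buffer, then $n_m=1$, $A_m\ge0$, $a_m=b_m=0$, the function $r_{j,m}$ is monotone, and $m$ is attached to no other node. We call such a subsystem a *store*. □

Part (a) says that drawing more from a conserving node neither costs more nor draws more elsewhere. It holds for a generator whose fuel use grows with its delivered power, and for a cost-free monotone converter that passes power between two nodes. Part (b) describes a battery or a supercapacitor. No condition is placed on subsystems that are attached only to dissipating nodes.

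**Theorem 1.** *Under Assumption 1, conclusions (i)–(iii) hold if (1) has a feasible point.*

Feasibility of (1) is necessary, because (i) implies it. Strict feasibility of (2) is not needed. If $\mathcal J_c=\emptyset$, then Assumption 1 is void, and resetting $y_{m,k}$ to $f_m(u_{m,k})$ turns a feasible point of (2) into one of (1). In that case, Theorem 1 contains the statement of [1] in full.

## III. A NEAREST-POINT PROOF

In this section, we relax the balances of the conserving nodes and the stores to inequalities. We then show that a projection makes them tight again.

### A. Reformulation in Terms of Balances

Eliminate the outputs by (1b), and collect all inputs $u_{m,k}$ and states $x_{m,k+1}$ in a vector $z$. The cost becomes $F(z)=\sum_{m,k}p_m(u_{m,k})$. Let $Z$ be the compact convex set defined by (1d), together with (1c) for the buffers that are not stores.

The remaining constraints concern the *balances*

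$$w_{j,k}+\sum_m r_{j,m}(u_{m,k})\quad\text{(nodes)},\qquad x_{m,k+1}-A_mx_{m,k}-B_mu_{m,k}\quad\text{(stores)}.$$

List them as $g_i(z)$, $i\in I$, and let $E\subseteq I$ index those of the conserving nodes and the stores. The functions $F$ and $g_i$ are continuous, convex and separable. Put

$$C=\{z\in Z: g_i(z)\le0\text{ for all }i\in I\},\qquad N=\{z\in C: g_i(z)=0\text{ for all }i\in E\}.$$

The set $C$ is compact and convex. Since the outputs are continuous functions of $z$, problem (1) has the same local and global solutions as the minimization of $F$ over $N$.

For a store $m$ at node $j$, replacing $x_m$ by $-x_m$ changes the sign of $B_m$ and preserves $A_m$. We choose this sign beforehand so that $B_ms$ and $r_{j,m}(s)$ are monotone in the same direction. Assumption 1 then gives the only structural property that we use.

> **(P)** Let $i\in E$. Each coordinate on which $g_i$ depends is restricted in $Z$ only by its own bounds. If changing this coordinate within its bounds increases $g_i$, then the change increases neither $F$ nor any $g_l$ with $l\ne i$.

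The first sentence holds because such a coordinate belongs to a subsystem without a buffer or to a store. For the second, there are three cases:

1. For the input of a subsystem without a buffer, it is Assumption 1(a).
2. The input of a store occurs only in one node balance and one store balance. It enters them through $r_{j,m}(s)$ and $-B_ms$, which are monotone in opposite directions.
3. The state of a store occurs only in at most two store balances, with coefficients $1$ and $-A_m\le0$.

### B. The Nearest-Point Lemma

**Lemma 1.** *Let (P) hold. For all $\hat z\in N$ and $v\in C$, there is a $z\in N$ with*

$$F(z)\le F(v)\qquad\text{and}\qquad\|z-\hat z\|\le\|v-\hat z\| .$$

*Proof.* Let $z$ be the point of the compact set $S=\{\zeta\in C:F(\zeta)\le F(v)\}$ nearest to $\hat z$. Since $v\in S$, both inequalities hold. It remains to show that $z\in N$.

Suppose that $g_i(z)<0$ for some $i\in E$. Since $g_i$ is separable and $g_i(\hat z)=0$, one of its summands is larger at $\hat z$ than at $z$. Let $z'$ be $z$ with the corresponding coordinate replaced by its value in $\hat z$. By (P),

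$$z'\in Z,\qquad F(z')\le F(z),\qquad g_l(z')\le g_l(z)\ \text{ for all } l\ne i.$$

By convexity, the same holds with $z+\varepsilon(z'-z)$ in place of $z'$, for $0<\varepsilon\le1$. For small $\varepsilon$, the balance $g_i$ is still negative at this point. The point then lies in $S$ and is strictly nearer to $\hat z$ than $z$ is, a contradiction. ∎

### C. Proof of Theorem 1

Take any $\hat z\in N$, and let $z^*$ minimize $F$ over $C$. Since $a_m,c_{j,m}\ge0$, the inputs and states of any feasible point of (2) form a point of $C$ at which $F$ is at most the cost (1a). Hence

$$F(z^*)\le p^{\rm CR}\le p^{\rm NC}.$$

Lemma 1 with $v=z^*$ gives a feasible point of (1) of cost at most $F(z^*)$. Both inequalities are therefore equalities, and this point solves (2). This proves (i) and (ii).

Now suppose that $\hat z$ is not a global solution, so that $F(z^*)<F(\hat z)$. For $0<t\le1$, the point $v=\hat z+t(z^*-\hat z)$ lies in $C$ and satisfies $F(v)<F(\hat z)$, by convexity. Lemma 1 gives a point of $N$ that is cheaper than $\hat z$ and lies within distance $t\|z^*-\hat z\|$ of it. As $t$ can be arbitrarily small, $\hat z$ is not a local solution. This proves (iii). ∎

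The proof is constructive. Given one feasible point of (1), its projection onto the convex set of minimizers of $F$ over $C$ is a global solution.

## IV. EXAMPLES

In this section, we apply Theorem 1 to the vehicle of [1] and examine the added hypotheses.

### A. The Parallel-Hybrid Vehicle

The case study of [1, §IV] minimizes the fuel $\sum_k y_{{\rm ice},k}$ subject to

$$y_{{\rm hvb},k}+y_{{\rm em},k}+w_{a,k}=0,\qquad -u_{{\rm ice},k}-u_{{\rm em},k}+w_{b,k}\le0 .$$

The engine is attached only to the dissipating node, so it needs no check.

The electric machine has no cost and no buffer. It draws $f_{\rm em}(s)$ from the conserving node and $-s$ from the dissipating node. Since $f_{\rm em}'(s)=2\cdot10^{-5}s+2.53>0$ for $|s|\le210$, part (a) of Assumption 1 holds.

The battery has no cost, is attached to one node, and has a scalar state with $A_{\rm hvb}=1$. Since $f_{\rm hvb}'(s)=0.001671s-1<0$ for $|s|\le92.4$, part (b) holds.

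Thus (i)–(iii) hold for every drive cycle for which this problem is feasible, with or without the terminal constraint on the battery.

### B. The Role of the Hypotheses

Example 1 shows that the cost condition in (a) cannot be omitted. The next examples do the same for three other hypotheses. In Examples 3 and 4, subsystem 1 is an engine with $f_1(s)=s$ and no buffer, and the cost is the fuel $y_{1,0}+y_{1,1}$.

**Example 2 (feasibility).** In Example 1, set the cost to zero and change the balance to $y_1+y_2-5=0$. Assumption 1 holds, and $u=(\tfrac12,\tfrac12)$, $y=(\tfrac52,\tfrac52)$ is strictly feasible for (2). However, (1) is infeasible, because (1b) gives $y_1+y_2\le4$. □

**Example 3 (the node condition in (a)).** Let $K=2$, $f_2(s)=s^2$, $u_{1,k}\in[0,5]$ and $u_{2,k}\in[-2,1]$, without buffers. Take the balances

$$-u_{1,k}-u_{2,k}+2\le0,\qquad y_{2,k}+w_k=0,\qquad (w_0,w_1)=(-1,-4).$$

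The choice $u_{1,k}=3$, $y_{1,k}=4$, $u_{2,k}=0$, $y_{2,k}=-w_k$ is strictly feasible for (2). The relaxation allows $u_{2,k}=1$ at both times, so $p^{\rm CR}=2$.

Problem (1) forces $u_{2,0}=\pm1$ and $u_{2,1}=-2$. The plus sign gives $p^{\rm NC}=5$, and the minus sign gives a local solution of cost $7$. Hence (i)–(iii) can all fail for a pure fuel cost as well. □

**Example 4 (the dynamics in (b)).** Let $K=2$, $f_2(s)=s$ and $u_{m,k}\in[0,2]$, with one conserving node

$$y_{2,k}-u_{1,k}+w_k=0,\qquad (w_0,w_1)=(-1,0).$$

Give subsystem 2 either of the following buffers, started at zero:

- the scalar buffer $x_{k+1}=-x_k+u_{2,k}$, with bounds $[0,3]$;
- the second-order buffer $x_{k+1}=(u_{2,k},\ x_k^{(1)}-u_{2,k})$, with bounds $[-1,3]\times[-3,0]$.

In both cases, the state bounds amount to $u_{2,0}\le u_{2,1}$. Problem (1) then forces $u_{1,1}=u_{2,1}\ge u_{2,0}\ge1$, and $p^{\rm NC}=1$. The relaxation allows all inputs to vanish, with $y_{2,0}=1$, so $p^{\rm CR}=0$. □

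## V. CONCLUSIONS

Strict feasibility of the relaxed CVEM problem implies neither exactness nor the absence of spurious local solutions. Both properties hold when the nonconvex problem is feasible and the subsystems at the conserving nodes satisfy Assumption 1, and both follow from a single nearest-point lemma. Assumption 1 is sufficient, and the examples show that it cannot simply be dropped, but we do not claim that it is necessary for each instance. We also make no claim about the stationary points or the splitting algorithm studied in [1].

## REFERENCES

[1] G. P. Padilla, G. Belgioioso, and M. C. F. Donkers, "Global solutions to the complete vehicle energy management problem via forward-backward operator splitting," in *Proc. IEEE Conf. Decision and Control*, 2019, pp. 6675–6680.

[2] T. C. J. Romijn, M. C. F. Donkers, J. T. B. A. Kessels, and S. Weiland, "A distributed optimization approach for complete vehicle energy management," *IEEE Trans. Control Syst. Technol.*, 2018.

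[3] B. Egardt, N. Murgovski, M. Pourabdollah, and L. Johannesson Mårdh, "Electromobility studies based on convex optimization: Design and control issues regarding vehicle electrification," *IEEE Control Systems Magazine*, 2014.

[4] N. Murgovski, L. Johannesson, X. Hu, B. Egardt, and J. Sjöberg, "Convex relaxations in the optimal control of electrified vehicles," in *Proc. American Control Conf.*, 2015, pp. 2292–2298.

[5] G. P. Padilla Cazar, *Nonlinear Optimal Control Methods for Eco-Driving and Complete Vehicle Energy Management*, Ph.D. thesis, Eindhoven University of Technology, 2020.

[6] Y. J. J. Heuts and M. C. F. Donkers, "A modelling framework for energy-management and eco-driving problems using convex relaxations," arXiv:2405.00447, 2024.

[7] S. Sojoudi, S. Fattahi, and J. Lavaei, "Convexification of generalized network flow problem," *Mathematical Programming*, pp. 353–391, 2019, doi:10.1007/s10107-017-1223-7.

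[8] F. Zhou and S. H. Low, "Conditions for exact convex relaxation and no spurious local optima," arXiv:2102.11946, 2021.

[9] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[10] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.
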